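\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\imp}{\rightarrow}
\newcommand{\proj}{{\upharpoonright}}
\newcommand{\tri}{\triangleright}
\newcommand{\Laa}{{\mathcal L}_{aa}}
\newcommand{\Lml}{{\mathcal L}_{ml}}
\newcommand{\view}{\mathsf{view}}
\newcommand{\size}[1]{\#(#1)}

\begin{document}
\title{Asynchronous Announcements:\\ a Simple Completeness Proof for $\mathbf{AA}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balbiani, van Ditmarsch and Fern\'andez Gonz\'alez proved that their reduction system $\mathbf{AA}$ is sound and complete for asynchronous announcement logic, with finitely many agents and with validity taken at the empty history. We give a simpler proof of the same theorem. Its only measure is the total size of the formula being evaluated and of the announcements sent so far. Receptions in the history are not counted. This one number shows both that the semantics is well defined and that the dynamic modalities can be eliminated at the empty history. The lexicographic order, the modal degree and the translation function of the original proof are not needed. The only result that the proof assumes is the soundness and completeness of the modal logic $\mathbf{K}$.
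\end{abstract}

\section{Introduction} \label{sec.intro}

Why can modalities for sending and receiving messages be eliminated from a formula, when moving them past a belief operator makes them more numerous? For public announcement logic \cite{plaza}, where sending and receiving are one event, there are two familiar ways to eliminate announcements. One may rewrite from the outside, under the control of a weighted complexity measure \cite{del}. Or one may rewrite from the inside, which needs no measure but does need replacement of equivalents under announcements. See \cite{wangcao} for the role of such rules, and \cite{bp} for a recent formalization of the second method.

Knight, Maubert and Schwarzentruber \cite{kms} gave sending and receiving separate modalities. They found that the natural semantics is circular, and solved the problem in two restricted cases. In the \emph{asynchronous announcement logic} of Balbiani, van Ditmarsch and Fern\'andez Gonz\'alez \cite{aa}, an agent reasons only about the announcements that she has received, and the circularity disappears. The main theorem of \cite{aa} is that a reduction system $\mathbf{AA}$ is sound and complete for validity at the empty history. Both the semantics and the proof rest on a lexicographic order that compares first a modal degree and then a weighted size. The same authors studied partially synchronous reception in \cite{psal} and quantification over histories in \cite{aaa}. Balbiani, van Ditmarsch and Lerouvillois \cite{star} axiomatized validity at arbitrary histories, and they keep the lexicographic order.

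To see the difficulty, take two agents Anne ($a$) and Bill ($b$). Suppose that $p$ is sent and that Anne receives it. This is the history $pa$. Anne cannot tell whether Bill received $p$ before her, after her, or not at all. So $\mathbf{AA}$ rewrites $[p][a]B_a q$, ``after $pa$, Anne believes $q$,'' into
\[ [p][a]\bot \ \vee\ \big( B_a[p][a]q \ \wedge\ B_a[p][a][b]q \ \wedge\ B_a[p][b][a]q \big). \]
Rewriting from the outside has made the strings of modalities longer. Rewriting from the inside is unsound: $[a]\bot \eq \top$ is valid, since at first there is nothing to receive, but $[\top][a]\bot \eq [\top]\top$ is not (cf.\ \cite{aa,star}).

However, only receptions were added. Anne imagines new receptions, but never new announcements. We therefore \emph{do not count the receptions in a history}. The steps that merely delete a reception from a history then fail to decrease the count. But these steps serve only to decide whether the history can be executed, and that can be settled in one pass through the history, which asks for nothing but the truth of each announcement when it was sent. Each of these questions is smaller than the one that we started from. An ordinary induction on size is then enough.

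Section~\ref{sec.syntax} recalls the syntax. Section~\ref{sec.semantics} introduces the size, recalls the semantics, and shows that it is well defined. Section~\ref{sec.ax} proves the theorem. Section~\ref{sec.comparison} compares the proof with the original. The language, semantics and axioms are those of \cite{aa}, but no result of that paper is assumed.

\section{Syntax} \label{sec.syntax}

\subsection{Language of asynchronous announcement logic}

\begin{definition}[Language]
Fix a countable set $P$ of atoms and a finite set $A$ of agents. With $p \in P$ and $a \in A$, the formulas of $\Laa$ are generated by
\[ \phi ::= p \mid \bot \mid \neg\phi \mid (\phi\vee\phi) \mid B_a\phi \mid [\phi]\phi \mid [a]\phi . \]
The formulas built without the last two constructs form $\Lml$.
\end{definition}
Here $B_a$ is belief, $[\phi]$ is the sending of $\phi$, and $[a]$ is the reception by $a$ of her next announcement. The other connectives are the usual abbreviations.

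A \emph{word} $\alpha,\beta,\gamma$ is a finite sequence of letters, where a letter $x$ is an agent or a formula. The empty word is $\epsilon$, and every word is a prefix of itself. We write $|\alpha|_a$ for the number of occurrences of the letter $a$ in $\alpha$. Deleting all agent letters from $\alpha$ leaves the word $\alpha\proj_!$ of its \emph{announcements}, and $|\alpha|_!$ is their number. We put $[\epsilon]\phi := \phi$ and $[\alpha x]\phi := [\alpha][x]\phi$.

\begin{definition}[History and view]
A word $\alpha$ is a \emph{history} if $|\gamma|_a \leq |\gamma|_!$ for every prefix $\gamma$ of $\alpha$ and every agent $a$. In that case $\alpha\proj_{!a}$ consists of the first $|\alpha|_a$ announcements of $\alpha$. We write $\alpha \tri_a \beta$ if $\alpha$ and $\beta$ are histories and $\beta\proj_! = \beta\proj_{!a} = \alpha\proj_{!a}$, and we put $\view_a(\alpha) := \{\beta \mid \alpha\tri_a\beta\}$.
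\end{definition}

\subsection{Results for histories}

\begin{lemma} \label{lem.view}
If $\alpha\tri_a\beta$, then $\beta\proj_!$ is a prefix of $\alpha\proj_!$. Each set $\view_a(\alpha)$ is finite, and $\view_a(\epsilon)=\{\epsilon\}$.
\end{lemma}
\begin{proof}
If $\alpha\tri_a\beta$, then $\beta\proj_!$ is $\alpha\proj_{!a}$, a prefix of $\alpha\proj_!$. As $\beta$ is a history, each of the finitely many agents occurs in it at most $|\beta|_! = |\alpha|_a$ times. This leaves finitely many choices for $\beta$. For $\alpha=\epsilon$ it leaves only $\epsilon$, and indeed $\epsilon\tri_a\epsilon$.
\end{proof}

\section{Semantics} \label{sec.semantics}

\subsection{A size for the semantics}

The \emph{size} $\size{\phi}$ of a formula is the number of nodes in its syntax tree, that is, one plus the sizes of its immediate subformulas. (Those of $[\psi]\chi$ are $\psi$ and $\chi$, and that of $[a]\chi$ is $\chi$.) The size $\size{\alpha}$ of a word is the sum of the sizes of its announcements, so that agent letters have size $0$. We measure a pair $(\alpha,\phi)$ of a word and a formula by
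\[ \size{\alpha\phi} = \size{\alpha}+\size{\phi}. \]

\begin{lemma} \label{lem.size}
Let $\alpha$ be a word, let $\phi,\psi$ be formulas, and let $\beta=\alpha$ or $\alpha\tri_a\beta$.
\begin{enumerate}
\item \label{it.sub} If $\psi$ is a proper subformula of $\phi$, then $\size{\beta\psi}<\size{\alpha\phi}$.
\item \label{it.pre} If $\gamma\psi$ is a prefix of $\beta$, then $\size{\gamma\psi}<\size{\alpha\phi}$.
\item \label{it.dyn} If $\phi=[x]\psi$ for a letter $x$, then $\size{\alpha x\psi}<\size{\alpha\phi}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem.view}, $\size{\beta}\leq\size{\alpha}$. Item~\ref{it.sub} follows because $\size{\psi}<\size{\phi}$, and item~\ref{it.pre} because $\size{\gamma\psi}\leq\size{\beta}$ and $\size{\phi}\geq 1$. For item~\ref{it.dyn}, note that $\size{[x]\psi}=1+\size{x\psi}$.
\end{proof}

\subsection{Semantics of asynchronous announcement logic}

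A \emph{model} $(W,R,V)$ has a nonempty set $W$ of states, a binary relation $R_a$ on $W$ for each agent $a$, and a set $V(p)\subseteq W$ for each atom $p$.

\begin{definition}[Semantics] \label{def.sem}
In a given model, \emph{agreement} $\bowtie$ and \emph{satisfaction} $\models$ obey the following clauses.
\[ \begin{array}{lcl}
s\bowtie\epsilon && \text{always} \\
s\bowtie\alpha a & \text{iff} & s\bowtie\alpha \text{ and } |\alpha|_a<|\alpha|_! \\
s\bowtie\alpha\psi & \text{iff} & s\bowtie\alpha \text{ and } s,\alpha\models\psi \\[2mm]
s,\alpha\models\bot && \text{never} \\
s,\alpha\models p & \text{iff} & s\in V(p) \\
s,\alpha\models\neg\phi & \text{iff} & s,\alpha\not\models\phi \\
s,\alpha\models\phi\vee\psi & \text{iff} & s,\alpha\models\phi \text{ or } s,\alpha\models\psi \\
s,\alpha\models B_a\phi & \text{iff} & t,\beta\models\phi \text{ whenever } sR_at,\ \alpha\tri_a\beta \text{ and } t\bowtie\beta \\
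s,\alpha\models[\phi]\psi & \text{iff} & s,\alpha\models\phi \text{ implies } s,\alpha\phi\models\psi \\
s,\alpha\models[a]\phi & \text{iff} & |\alpha|_a<|\alpha|_! \text{ implies } s,\alpha a\models\phi
\end{array} \]
We call $\phi$ \emph{valid}, and write $\models\phi$, if $s,\epsilon\models\phi$ at every state $s$ of every model.
\end{definition}
It is convenient to let $\alpha$ be any word. The clauses for a history consult only histories, so on histories this is exactly the semantics of \cite{aa}.

\begin{proposition}[The semantics is well defined] \label{prop.wd}
In every model, exactly one pair of relations $\bowtie$, $\models$ obeys these clauses.
\end{proposition}
\begin{proof}
The word $\alpha a$ is a history iff $\alpha$ is a history and $|\alpha|_a<|\alpha|_!$, and $\alpha\psi$ is a history iff $\alpha$ is. So, whatever $\models$ may be, the three clauses for $\bowtie$ say precisely that
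\begin{equation} \label{eq.agree}
s\bowtie\alpha \quad\text{iff}\quad \alpha \text{ is a history and } s,\gamma\models\psi \text{ for every prefix } \gamma\psi \text{ of } \alpha \text{ with } \psi\in\Laa.
\end{equation}
Use \eqref{eq.agree} to replace $t\bowtie\beta$ in the clause for $B_a$. The clauses for $\models$ now mention only $\models$, and every pair consulted by the clause for $(\alpha,\phi)$ is of one of the three kinds in Lemma~\ref{lem.size}. They therefore define $\models$ by recursion on $\size{\alpha\phi}$, at all states at once. Then \eqref{eq.agree} defines $\bowtie$.
\end{proof}

\subsection{Results for the semantics}

Since $\view_a(\epsilon)=\{\epsilon\}$, we have for all $\phi\in\Laa$:
\begin{equation} \label{eq.kripke}
s,\epsilon\models B_a\phi \quad\text{iff}\quad t,\epsilon\models\phi \text{ whenever } sR_at.
\end{equation}
At the empty history the formulas of $\Lml$ thus have their ordinary Kripke semantics.

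\begin{lemma} \label{lem.run}
For all words $\alpha$ and formulas $\phi$: $s,\epsilon\models[\alpha]\phi$ iff $s\bowtie\alpha$ implies $s,\alpha\models\phi$. In particular, $s,\epsilon\models[\alpha]\bot$ iff $s\not\bowtie\alpha$.
\end{lemma}
\begin{proof}
We use induction on the number of letters, for all $\phi$ at once. The case $\epsilon$ is trivial. For a word $\alpha x$, let $C$ be the condition $|\alpha|_x<|\alpha|_!$ if $x$ is an agent, and $s,\alpha\models x$ if $x$ is a formula. By the induction hypothesis and the clause for $[x]$, we have $s,\epsilon\models[\alpha][x]\phi$ iff $s\bowtie\alpha$ and $C$ together imply $s,\alpha x\models\phi$. But ``$s\bowtie\alpha$ and $C$'' is $s\bowtie\alpha x$.
\end{proof}

\section{Axiomatization} \label{sec.ax}

\subsection{Axiomatization of AA}

\begin{definition}[Axiomatization $\mathbf{AA}$ \cite{aa}]
The axioms are the tautologies in $\Laa$, the theorems of the least normal modal logic $\mathbf{K}$ in $\Lml$, and the following, for all words $\alpha$.\footnote{If $\alpha$ is not a history, the conjunction in $(A7)$ is empty and stands for $\top$. Any other convention gives the same theorems. Indeed, $(A3)$ gives $[\gamma]\bot$ for the shortest prefix $\gamma$ of $\alpha$ that is not a history, and $(A2)$--$(A4)$ then give $[\alpha]\bot$. So the right side of $(A7)$ is derivable whatever the conjunction is.}
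\[ \begin{array}{lll}
(A1) & [\alpha]p \eq [\alpha]\bot\vee p \\
(A2) & [\alpha a]\bot \eq [\alpha]\bot & \text{if } |\alpha|_a<|\alpha|_! \\
(A3) & [\alpha a]\bot & \text{if } |\alpha|_a\geq|\alpha|_! \\
(A4) & [\alpha\phi]\bot \eq [\alpha]\bot\vee\neg[\alpha]\phi \\
(A5) & [\alpha]\neg\phi \eq [\alpha]\bot\vee\neg[\alpha]\phi \\
(A6) & [\alpha](\phi\vee\psi) \eq [\alpha]\phi\vee[\alpha]\psi \\
(A7) & [\alpha]B_a\phi \eq [\alpha]\bot\vee\bigwedge\{B_a[\beta]\phi \mid \alpha\tri_a\beta\}
\end{array} \]
The rules are modus ponens and $(R2)$, which leads from $\phi\eq\psi$ to $B_a\phi\eq B_a\psi$. We write $\vdash\phi$ if $\phi$ is derivable.
\end{definition}

\begin{proposition}[Elimination of dynamic modalities] \label{prop.elim}
For every $\phi\in\Laa$ there is a $\phi'\in\Lml$ with $\vdash\phi\eq\phi'$.
\end{proposition}
\begin{proof}
Call a formula \emph{reducible} if it is provably equivalent to a formula of $\Lml$. By propositional logic and $(R2)$, the reducible formulas include $\Lml$ and are closed under provable equivalence, Boolean connectives, and each $B_a$. We show by induction on $\size{\alpha\phi}$ that $[\alpha]\phi$ is reducible, for all words $\alpha$ and formulas $\phi$. The proposition is the case $\alpha=\epsilon$.

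First, $[\alpha]\bot$ is reducible. To see this, pass through $\alpha$ from left to right, starting with $[\epsilon]\bot=\bot$. Let $\gamma x$ be a prefix of $\alpha$ such that $[\gamma]\bot$ is reducible. If $x$ is an agent, then $[\gamma x]\bot$ is provably equivalent to $[\gamma]\bot$ or to $\top$, by $(A2)$ or $(A3)$. If $x$ is a formula $\psi$, then $[\gamma]\psi$ is reducible by Lemma~\ref{lem.size}.\ref{it.pre} and the induction hypothesis, and hence so is $[\gamma\psi]\bot$, by $(A4)$.

This settles the case $\phi=\bot$. If $\phi=[x]\psi$, then $[\alpha]\phi$ is the formula $[\alpha x]\psi$, which is reducible by Lemma~\ref{lem.size}.\ref{it.dyn} and the induction hypothesis. In every other case $[\alpha]\phi$ is the left side of $(A1)$, $(A5)$, $(A6)$ or $(A7)$. The right side is built with Boolean connectives and $B_a$ from atoms, from $[\alpha]\bot$, and from formulas $[\beta]\psi$ where $\psi$ is a proper subformula of $\phi$ and $\beta=\alpha$ or $\alpha\tri_a\beta$. The last are reducible by Lemma~\ref{lem.size}.\ref{it.sub} and the induction hypothesis. So $[\alpha]\phi$ is reducible.
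\end{proof}

We now use the one external result: a formula of $\Lml$ is a theorem of $\mathbf{K}$ iff it is true at every state of every Kripke model \cite[Chapter 3]{fhmv}.

\begin{theorem}[$\mathbf{AA}$ is sound and complete] \label{thm.main}
For all $\phi\in\Laa$, $\vdash\phi$ iff $\models\phi$.
\end{theorem}
\begin{proof}
\emph{Soundness.} Tautologies are valid and modus ponens preserves validity. By \eqref{eq.kripke}, the theorems of $\mathbf{K}$ are valid and $(R2)$ preserves validity. We evaluate the other axioms at $(s,\epsilon)$ with Lemma~\ref{lem.run}. Axioms $(A2)$ and $(A3)$ express the clause for $s\bowtie\alpha a$. Axiom $(A4)$ says that $s\not\bowtie\alpha\phi$ iff $s\not\bowtie\alpha$ or $s,\alpha\not\models\phi$, which is the clause for $s\bowtie\alpha\phi$. In the remaining four axioms, both sides are true if $s\not\bowtie\alpha$. If $s\bowtie\alpha$, then $[\alpha]\bot$ is false, and any $[\alpha]\chi$ is true iff $s,\alpha\models\chi$. So $(A1)$, $(A5)$ and $(A6)$ become the clauses for $p$, $\neg$ and $\vee$. Axiom $(A7)$ becomes the clause for $B_a$, because by \eqref{eq.kripke} and Lemma~\ref{lem.run} its conjunct $B_a[\beta]\phi$ says that $t,\beta\models\phi$ whenever $sR_at$ and $t\bowtie\beta$.

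\emph{Completeness.} Let $\models\phi$. Proposition~\ref{prop.elim} gives $\phi'\in\Lml$ with $\vdash\phi\eq\phi'$. By soundness, $\models\phi'$. By \eqref{eq.kripke}, $\phi'$ is true at every state of every Kripke model. It is therefore a theorem of $\mathbf{K}$, and so an axiom of $\mathbf{AA}$. Hence $\vdash\phi$.
\end{proof}

\subsection{Decidability and the class S5}

The consequences drawn in \cite{aa} follow in the usual way. For them we also use that $\mathbf{K}$ is decidable and has the finite model property, and that $\mathbf{S5}$ is complete for the Kripke models in which every $R_a$ is an equivalence relation \cite[Chapter 3]{fhmv}.

\begin{corollary}
Validity at the empty history is decidable, and a formula that is not valid fails at the empty history in a finite model.
\end{corollary}
\begin{proof}
The proof of Proposition~\ref{prop.elim} computes $\phi'$ from $\phi$. By soundness, $\phi$ and $\phi'$ hold at the same pairs $(s,\epsilon)$ of every model. Both claims are thus inherited from $\mathbf{K}$.
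\end{proof}

\begin{corollary}
Add to $\mathbf{AA}$ the axioms $B_a\phi\imp\phi$, $B_a\phi\imp B_aB_a\phi$ and $\neg B_a\phi\imp B_a\neg B_a\phi$. The resulting system is sound and complete for validity at the empty history on the models in which every $R_a$ is an equivalence relation.
\end{corollary}
\begin{proof}
The new axioms are valid on these models by \eqref{eq.kripke}. The system is closed under necessitation: from $\phi$ we get $\phi\eq\top$, then $B_a\phi\eq B_a\top$, then $B_a\phi$. So it contains $\mathbf{S5}$, and the proof of Theorem~\ref{thm.main} applies with $\mathbf{S5}$ in place of $\mathbf{K}$.
\end{proof}

\section{Comparison to the original proof} \label{sec.comparison}

\paragraph*{What is shared}
As in \cite{aa}, and following \cite{plaza}, we obtain completeness by reduction to a static logic. The facts in Lemma~\ref{lem.view}, Lemma~\ref{lem.run}, \eqref{eq.agree} and \eqref{eq.kripke} all occur in \cite{aa} and have been proved again above. There, \eqref{eq.agree} is derived once the semantics is known to be well defined. Here it comes first and removes the mutual recursion. Our contribution is to combine this, and the matching pass through $\alpha$ in Proposition~\ref{prop.elim}, with a size that ignores the receptions in a history.

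\paragraph*{What is no longer needed}
In \cite[Section 3.1]{aa} and \cite[Section 2.3]{star}, every single step has to descend in the order, including the step from $\alpha a$ to $\alpha$. A reception therefore has weight $1$. But then the step for belief can increase the weight. With two agents, it leads from $(paqa,B_ap)$, of weight $9$, to $(pabqab,p)$, of weight $10$. A second function, the modal degree, must take precedence over the weight, and each step must be checked against both. With our size, the same step goes from $4$ to $3$. Likewise, atoms have weight $2$ in \cite{aa}, which makes the step from $(\alpha,p)$ to $(\alpha,\bot)$ descend. We need no such adjustment, since $[\alpha]\bot$ is dealt with before $\phi$ is inspected.

The proof in \cite[Section 4.1 and Appendix]{aa} goes on to define a translation along the order. It shows by one induction that the translation preserves truth, and by another that it yields provable equivalents. We define no translation and need only one such induction, because soundness can be read off Lemma~\ref{lem.run}. Table~\ref{table.compare} lists the differences.

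\begin{table}[ht]
\centering
\small
\begin{tabular}{l|l|l}
 & proof in \cite{aa} & present proof \\ \hline
measure & modal degree and weighted size & size \\
order & lexicographic & $<$ on $\mathbb{N}$ \\
descent & ten-part lemma, with preparatory lemmas & Lemma~\ref{lem.size} \\
semantics & mutual recursion for $\bowtie$ and $\models$ & recursion for $\models$ \\
translation & ten clauses & none \\
truth preservation & induction on the order, nine cases & by soundness \\
provable equivalence & a further induction on the order & Proposition~\ref{prop.elim}
\end{tabular}
\caption{Comparing the two proofs of Theorem~\ref{thm.main}}
\label{table.compare}
\end{table}

\section{Conclusions and further research}

We proved that $\mathbf{AA}$ is sound and complete for validity at the empty history, using one natural number both to justify the semantics and to eliminate the dynamic modalities. The proof of Theorem~\ref{thm.main} uses nothing about views beyond Lemma~\ref{lem.view}, so it applies unchanged to any other view relation with those three properties. It does not cover validity at arbitrary histories, where elimination fails \cite{aa} and the axiomatization of \cite{star} is infinitary. Nor does it cover the knowledge semantics of \cite{kms}. There an agent also imagines announcements that have not been sent, so a history that she considers possible may have greater size than the actual one.

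\end{document}
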